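# The Distributional Bellman Equation with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov Decision Processes (MDPs) whose objective is a functional of the joint distribution of the terminal state and the accumulated reward. The known distributional Bellman equation for this problem keeps track of every possible value of the accumulated reward. We determine how many values are needed. For horizon $N$, rewards in $[0,1]^d$ and Borel state and action spaces, we derive a Bellman equation in which the accumulated reward is replaced by a counter with $M$ states. For Wasserstein-Lipschitz objectives its loss is at most of order $\min\{NM^{-1/(2d)},N^{3/2}M^{-1/d}\}$. We then prove that, in the worst case, no policy with $M$ memory states does better, even if it may randomize and use a clock. We also find the exact order for discounted problems with infinite horizon, where an additional logarithmic factor appears.

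## 1. Introduction

A decision maker who maximizes an expected sum of rewards needs to know only the time and the current state. This changes when other features of the reward distribution matter. The usual remedy is to add the accumulated reward to the state. See Bäuerle and Ott (2011) for the Conditional Value at Risk, Bäuerle and Rieder (2014) for expected utility and Pires et al. (2025) for vector-valued rewards. Marthe et al. (2023) describe the limits of dynamic programming without such an extension.

Bäuerle, Göll and Jaśkiewicz (2025) treat an arbitrary upper semicontinuous functional $H$ of the joint distribution of terminal state and accumulated reward. For finite models, their Theorem 2.4 solves the problem by a Bellman equation on $P(E\times S)$, where $E$ is the state space and $S$ is the set of possible accumulated rewards. The optimal policy has to store the current element of $S$. The set $S$ can be exponentially large in the size of the problem, and it is typically infinite when there are infinitely many states or actions. Bäuerle and Vasileiadis (2026) state the recursion for real states and actions, and turn to policy gradients because it is so hard to evaluate.

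The standard way to shrink $S$ is to round each reward to a fixed grid, see Bastani et al. (2022), Wang et al. (2023) and Lazzati and Metelli (2025). For rewards in $[0,1]^d$ and a Lipschitz objective, this gives a loss of $\varepsilon N$ with about $(N/\varepsilon)^d$ stored values. To our knowledge this is the best bound available for the control problem.

In this paper we show that the necessary and sufficient number of values is of order

$$\min\{\varepsilon^{-2},\ \sqrt N/\varepsilon\}^{d}.$$

This is smaller than the previous bound by a factor of at least $N^{d/2}$, and it stays bounded as $N\to\infty$.

The upper bound uses unbiased random rounding, which is not our invention. It underlies the counter of Morris (1978), Markov chain approximations (Kushner and Dupuis, 2001) and the categorical projection of Bellemare et al. (2017). The error of that projection for a fixed policy was analysed by Rowland et al. (2018).

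The harder part is to exclude every other use of the memory. This is a question about finite automata that add numbers. Leighton and Rivest (1986) found the optimal order of error of time-invariant automata that estimate a probability, but our policies depend on time. The lower bounds of Braverman et al. (2020) for the majority of coin tosses and of Nelson and Yu (2022) for approximate counting fix the number of bits up to a constant factor. They therefore fix the number of states only up to a power, whereas we need it up to a constant factor.

Our *contributions* are the following. (i) We derive a distributional Bellman equation on an arbitrary reward grid, for Borel models and vector-valued rewards. It contains Theorem 2.4 of Bäuerle, Göll and Jaśkiewicz (2025) as the case without rounding. (ii) We prove that its loss has the optimal worst-case order among all policies with the same amount of memory. (iii) We obtain matching bounds for discounted problems. (iv) As a by-product, we determine the number of states needed for counting with an additive error.

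The paper has the following *outline*. Sec. 2 contains the model and the Bellman equation. In Sec. 3 we prove the lower bound. Sec. 4 deals with the infinite horizon and Sec. 5 with special cases.

## 2. The model

For a Borel space $Y$, let $P(Y)$ be the set of probability measures on $Y$ with the weak topology. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\mathbf 1=(1,\ldots,1)\in\mathbb R^d$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $d$.

We fix a horizon $N\in\mathbb N$ and the following data:

- (i) a Borel state space $E$ with initial distribution $\nu$,
- (ii) a Borel action space $A$,
- (iii) a measurable one-stage reward $r:E\times A\to[0,1]^d$,
- (iv) a transition probability $q$ from $E\times A$ to $E$,
- (v) an arbitrary functional $H:P(E\times[0,N]^d)\to\mathbb R$.

Any bounded reward can be brought to this form by an affine change, and a terminal reward can be included in $H$. Let $(X_n,A_n)$ be the state-action process, $R_n:=\sum_{k=0}^n r(X_k,A_k)$ and $R_{-1}:=0$. Let $\Pi_N$ be the set of randomized history-dependent policies, and let $F_N^\sigma$ be the distribution of $(X_N,R_{N-1})$ under $\sigma\in\Pi_N$. The value of the problem is

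$$V:=\sup_{\sigma\in\Pi_N}H(F_N^\sigma).$$

A *policy with $M$ memory states* has an internal variable $Z_n$ with values in a set of at most $M$ elements, where $Z_0$ is independent of $X_0$. At time $n$ it draws the pair $(A_n,Z_{n+1})$ from a distribution that depends measurably on $(n,X_n,Z_n)$. Thus the clock, the current state and fresh random numbers are free of charge.

Let $V_M$ be the supremum of the objective over these policies. Conditioning $A_n$ on the state-action history turns such a policy into an element of $\Pi_N$ with the same distribution of the process. Hence $V_M\le V$.

The sensitivity of $H$ to the reward is measured by

$$\omega(t):=\sup\big\{|H(\mathcal L(X,R))-H(\mathcal L(X,R'))|\ :\ \mathbb E|R-R'|^2\le t^2\big\}\in[0,\infty].$$

Here $\mathcal L$ denotes the distribution, and the supremum runs over random triples $(X,R,R')$ in $E\times[0,N]^d\times[0,N]^d$. Note that $\omega(0)=0$ for every $H$.

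**Example 2.1.** We have $\omega(t)\le Kt$ in each of the following cases.

a) $H(F)=\int u\,dF$, where $u$ is bounded, measurable and $K$-Lipschitz in the reward.

b) $H$ depends only on the distribution of the reward and is $K$-Lipschitz for the Wasserstein distance $W_1$ or $W_2$. This covers the negative distance to a target distribution, with $K=1$. For $d=1$ it also covers the mean of the lowest $\alpha$-fraction of outcomes, with $K=1/\alpha$.

Now let $\Gamma\subset[0,N]$ be a finite set that contains $0$ and $N$ and whose neighbouring points are at most $h$ apart. For $y\in[0,\infty)^d$ we define a distribution $Q(\cdot|y)$ on $\Gamma^d$ by rounding the coordinates independently. Each coordinate $y_i$ is first replaced by $\min\{y_i,N\}$. If it then lies between neighbouring points $g<g'$ of $\Gamma$, it is moved to $g'$ with probability $(y_i-g)/(g'-g)$ and to $g$ otherwise.

The *counter* is given by

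$$Z_0:=0,\qquad Z_{n+1}\sim Q\big(\cdot\,|\,Z_n+r(X_n,A_n)\big),$$

where the rounding uses fresh random numbers. Then $(X_n,Z_n)$ is the state process of an extended MDP. We set

$$\Delta:=\sup\big(\mathbb E|Z_N-R_{N-1}|^2\big)^{1/2},$$

where the supremum runs over all history-dependent policies of the extended MDP. These include the policies in $\Pi_N$, which ignore the counter.

Following Bäuerle, Göll and Jaśkiewicz (2025), we pass to a deterministic *lifted MDP*:

- (i) The state space is $P(E\times\Gamma^d)$ and the initial state is $F_0=\nu\otimes\delta_0$.
- (ii) The action space $\Pi^\Gamma$ consists of all transition probabilities from $E\times\Gamma^d$ to $A$.
- (iii) The only reward is the terminal reward $H$.
- (iv) The transition function is

$$T^\pi(F)(C\times\{z'\}):=\int\!\!\int q(C|x,a)\,Q(z'|z+r(x,a))\,\pi(da|x,z)\,F(dx,dz).$$

The next result links the lifted MDP to the original one.

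**Proposition 2.2.**

a) *We have $\Delta^2\le dN\min\{h,h^2/4\}$. If $\Gamma^d$ contains all possible values of $R_0,\ldots,R_{N-1}$, then $\Delta=0$.*

b) *For each $\sigma\in\Pi_N$ there are $\pi_0,\ldots,\pi_{N-1}\in\Pi^\Gamma$ such that, for all $n\le N$, the distribution of $(X_n,Z_n)$ under $\sigma$ is $T^{\pi_{n-1}}\circ\cdots\circ T^{\pi_0}(F_0)$.*

*Proof.* Part a): It suffices to consider one coordinate. Condition on the extended history up to and including $A_n$, and write $r=r(X_n,A_n)$. Then $Z_{n+1}$ has mean $y=\min\{Z_n+r,N\}$.

Its variance is zero if $y\in\Gamma$. Otherwise it equals $(y-g)(g'-y)$, where $g<y<g'$ are neighbouring grid points. Since $Z_n\in\Gamma$ and $Z_n\le y$, we have $y-g\le r$. So the variance is at most $\min\{hr,h^2/4\}$. Moreover, $R_n\le N$ implies $|y-R_n|\le|Z_n-R_{n-1}|$. Therefore

$$\mathbb E(Z_{n+1}-R_n)^2\le\mathbb E(Z_n-R_{n-1})^2+\mathbb E\min\{h\,r(X_n,A_n),\,h^2/4\}.\tag{2.1}$$

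Summing over $n$ and over the coordinates gives the bound. Under the additional assumption no rounding ever takes place, so $Z_n=R_{n-1}$.

Part b): This is the argument of Derman and Strauch (1966). Let $\pi_n$ be a regular conditional distribution of $A_n$ given $(X_n,Z_n)$ under $\sigma$. Then $T^{\pi_n}$ maps $\mathcal L(X_n,Z_n)$ to $\mathcal L(X_{n+1},Z_{n+1})$, and the claim follows by induction. $\square$

For $F\in P(E\times\Gamma^d)$ we consider the distributional Bellman equation

$$J_N(F):=H(F),\qquad J_n(F):=\sup_{\pi\in\Pi^\Gamma}J_{n+1}(T^\pi(F)),\quad n=0,\ldots,N-1.\tag{2.2}$$

The following two assumptions are used only for the existence of maximizers.

**(C1)** The restriction of $H$ to $P(E\times\Gamma^d)$ is upper semicontinuous.

**(C2)** $E$ is finite, $A$ is a compact metric space, and $q(x'|x,a)$ and $r(x,a)$ are continuous in $a$.

Finally, let

$$\rho_N(M):=\min\big\{N M^{-1/(2d)},\ N^{3/2}M^{-1/d}\big\}.$$

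**Theorem 2.3.**

a) *If $M\ge|\Gamma|^d$ and $\omega(\Delta)<\infty$, then*

$$J_0(F_0)-\omega(\Delta)\le V_M\le V\le J_0(F_0)+\omega(\Delta).$$

b) *Assume (C1) and (C2). Then the suprema in (2.2) are attained at some $f_n^*(F)$. Starting from $F_0$, put $\pi_n^*=f_n^*(F_n)$ and $F_{n+1}=T^{\pi_n^*}(F_n)$. The policy that runs the counter and draws $A_n$ from $\pi_n^*(\cdot|X_n,Z_n)$ has $|\Gamma|^d$ memory states and loses at most $2\omega(\Delta)$ against $V$.*

c) *For $M\ge2^d$, the equidistant grid with $\lfloor M^{1/d}\rfloor$ points satisfies $\Delta\le2\sqrt d\,\rho_N(M)$. In particular, if $\omega(t)\le Kt$ for all $t$, then*

$$V-V_M\le4K\sqrt d\,\rho_N(M).$$

*Proof.* Part a): Unfolding (2.2) gives

$$J_0(F_0)=\sup_{\pi_0,\ldots,\pi_{N-1}}H\big(T^{\pi_{N-1}}\circ\cdots\circ T^{\pi_0}(F_0)\big).\tag{2.3}$$

By the definitions of $\omega$ and $\Delta$, every policy of the extended MDP satisfies

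$$\big|H(\mathcal L(X_N,R_{N-1}))-H(\mathcal L(X_N,Z_N))\big|\le\omega(\Delta).\tag{2.4}$$

Applying (2.4) to $\sigma\in\Pi_N$ and using Proposition 2.2 b), we get $V\le J_0(F_0)+\omega(\Delta)$.

Conversely, a sequence $(\pi_n)$ defines a policy with memory set $\Gamma^d$. Under this policy, $(X_N,Z_N)$ has the distribution appearing in (2.3). So (2.4) yields $V_M\ge J_0(F_0)-\omega(\Delta)$.

Part b): The function $Q(z'|\cdot)$ is continuous. Hence (C2) implies that $(F,\pi)\mapsto T^\pi(F)$ is continuous. The set $\Pi^\Gamma=P(A)^{E\times\Gamma^d}$ is compact. The supremum of a jointly upper semicontinuous function over a fixed compact set is attained, and it is upper semicontinuous in the remaining variable (Bäuerle and Rieder, 2011, Proposition 2.4.3). Backward induction from (C1) thus gives the maximizers.

By construction, $J_0(F_0)=J_1(F_1)=\cdots=H(F_N)$. By (2.4), the policy achieves at least $J_0(F_0)-\omega(\Delta)$. Now use part a).

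Part c): For $m=\lfloor M^{1/d}\rfloor\ge2$ we have $m-1\ge(m+1)/3\ge M^{1/d}/3$. Hence $h\le3NM^{-1/d}$, and Proposition 2.2 a) gives $\Delta^2\le3d\,\rho_N(M)^2$. The last claim follows from part a). $\square$

**Remark 2.4.** Let $E$ and $A$ be finite, let $d=1$, and let $\Gamma$ contain all possible accumulated rewards. Then $\Delta=0$ and $Z_n=R_{n-1}$. Parts a) and b) become Theorem 2.4 of Bäuerle, Göll and Jaśkiewicz (2025), with no assumption on $H$ beyond (C1).

## 3. A matching lower bound

A policy could use its memory in many other ways, for example by changing the grid over time or by combining counters on several scales. The following proposition shows that none of this helps. If an automaton has too few states, by a large constant factor, to store the starting point of a random walk, then it misses the end point by the order of the walk's own fluctuations.

**Proposition 3.1.** *For each $d$ there are constants $c_d\in(0,1/2)$ and $C_d\ge1$ with the following property. Let $Y_0$ be uniform on a finite set $D\subset\mathbb Z^d$ and let $\xi_1,\ldots,\xi_B$, $B\ge1$, be uniform on $\{-1,1\}^d$, all independent. Put $Y_B=Y_0+\xi_1+\cdots+\xi_B$.*

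*Suppose that arbitrary transition probabilities generate $Z_0$ from $Y_0$, then $Z_i$ from $(Z_{i-1},\xi_i)$ for $i=1,\ldots,B$, and finally $\hat Y\in\mathbb R^d$ from $Z_B$. If the $Z_i$ take values in a set of at most $M$ elements and $|D|\ge C_dM$, then*

$$\mathbb P\big(|\hat Y-Y_B|>c_d\sqrt B\big)\ge c_d.$$

For each point of $D$ we follow, backwards in time, the cost of the memory state best suited to that point. This cost grows at every step, except at a bounded number of points per memory state. The scheme is modelled on the contact set argument behind the Aleksandrov-Bakelman-Pucci estimate, see Krylov (1976) and Savin (2007). To handle unbounded errors we represent distributions by their Gaussian mean embeddings (Smola et al., 2007).

*Proof.* In the Hilbert space $L^2(\mathbb R^d)$ let $\varphi(y):=(2/\pi)^{d/4}e^{-|\cdot-y|^2}$. Then $\langle\varphi(y),\varphi(y')\rangle=e^{-|y-y'|^2/2}$. Consequently $\|\varphi(y)\|=1$, and $\|\varphi(y)-\varphi(y')\|$ is an increasing function of $|y-y'|$ that is at most $|y-y'|$. Differentiating the inner product in the direction of a unit vector $u$ gives

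$$\langle\varphi(y),\partial_u^2\varphi(y)\rangle=-1,\qquad\|\partial_u^2\varphi(y)\|=\sqrt3.\tag{3.1}$$

Let $\Theta_a$ be translation by $a$. It is unitary, and $\Theta_a\varphi(y)=\varphi(y+a)$.

Put $p=1/216$, $\kappa=48d+1$ and $\tau=\sqrt{p/B}$. Define

$$\mu_i(z):=\mathbb E\big[\varphi\big(\tau(\hat Y-\xi_{i+1}-\cdots-\xi_B)\big)\,\big|\,Z_i=z\big],$$

where the expectation refers to the automaton started in $z$ at step $i$. Clearly $\|\mu_i(z)\|\le1$. For $y\in\tau D$ and $\|\mu\|\le1$ let

$$\Psi(\mu,y):=\kappa(1-\|\mu\|^2)+1-\langle\mu,\varphi(y)\rangle\ge0,\qquad\Phi_i(y):=\min_z\Psi(\mu_i(z),y).$$

*Step 1: one transition.* Fix $i<B$ and start the automaton in $Z_i=z$. Write $\mu=\mu_i(z)$, $\mu'=\mu_{i+1}(Z_{i+1})$ and $\xi=\xi_{i+1}$, and set

$$\eta:=\Theta_{-\tau\xi}\mu'-\mu,\qquad v:=\mathbb E\|\eta\|^2.$$

The Markov property gives $\mathbb E\eta=0$, and therefore $\mathbb E\|\mu'\|^2=\|\mu\|^2+v$. With $f(y):=\langle\mu,\varphi(y)\rangle$ we have

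$$\langle\mu',\varphi(y)\rangle=f(y-\tau\xi)+\langle\eta,\varphi(y-\tau\xi)\rangle.\tag{3.2}$$

By (3.1) and Taylor's formula,

$$|f(y-\tau\xi)-f(y)+\tau\,\xi\cdot\nabla f(y)|\le d\tau^2.\tag{3.3}$$

Since $\mathbb E\eta=0$, we also have

$$|\mathbb E\langle\eta,\varphi(y-\tau\xi)\rangle|=|\mathbb E\langle\eta,\varphi(y-\tau\xi)-\varphi(y)\rangle|\le\tau\sqrt{dv}\le v+d\tau^2.$$

Together with $\mathbb E\xi=0$, these estimates give

$$\mathbb E\Psi(\mu',y)\le\Psi(\mu,y)-48dv+2d\tau^2.$$

Let $G_y:=\Psi(\mu',y)-\Phi_{i+1}(y)$, which is nonnegative. If $z$ attains the minimum in $\Phi_i(y)$, we obtain

$$\Phi_i(y)-\Phi_{i+1}(y)\ge\mathbb EG_y+48dv-2d\tau^2.\tag{3.4}$$

Call $y\in\tau D$ *slow at step $i$* if $\Phi_i(y)\le p$ and $\Phi_i(y)-\Phi_{i+1}(y)<\tau^2$. For a slow point with minimizer $z$, inequality (3.4) implies

$$\mathbb EG_y\le3d\tau^2,\qquad v\le\tau^2/16.\tag{3.5}$$

*Step 2: there are few slow points.* Let $y\ne y'$ be slow at step $i$ with the same minimizer $z$, and put $u=(y-y')/|y-y'|$.

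From $1-f(y)\le p$ we get $\|\mu-\varphi(y)\|\le\sqrt{2p}$, and the same holds for $y'$. Thus $\|\varphi(y)-\varphi(y')\|\le2\sqrt{2p}$. It follows that $\|\mu-\varphi(w)\|\le3\sqrt{2p}$ for every $w$ on the segment between $y$ and $y'$. By (3.1), $\partial_u^2f(w)\le-1+3\sqrt{6p}=-1/2$ on this segment. Hence

$$u\cdot(\nabla f(y')-\nabla f(y))\ge|y-y'|/2.\tag{3.6}$$

The random variables $G_{y'}-G_y$ and $\langle\mu',\varphi(y)-\varphi(y')\rangle$ differ by a constant. We multiply both by $u\cdot\xi$ and take expectations. This factor has mean $0$ and variance $1$, is bounded by $\sqrt d$, and satisfies $\mathbb E[(u\cdot\xi)\xi]=u$. Using (3.2), (3.3), (3.5) and (3.6), we find

$$\begin{aligned}6d^{3/2}\tau^2&\ge\mathbb E\big[(u\cdot\xi)\langle\mu',\varphi(y)-\varphi(y')\rangle\big]\\&\ge\tau\,u\cdot(\nabla f(y')-\nabla f(y))-2d\tau^2-\sqrt v\,|y-y'|\\&\ge\tau|y-y'|/4-2d\tau^2.\end{aligned}$$

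So $|y-y'|\le32d^{3/2}\tau$. Since $\tau D\subset\tau\mathbb Z^d$, each memory state is the minimizer of at most $\ell_d:=(32d^{3/2}+1)^d$ slow points. At each step, therefore, at most $\ell_dM$ points are slow.

*Step 3: summation.* Let $s_i(y)$ be the number of steps in $\{i,\ldots,B-1\}$ at which $y$ is slow. We show by backward induction that

$$\Phi_i(y)\ge(B-i)\tau^2-3d\tau^2s_i(y).$$

This is clear for $i=B$, and also whenever $\Phi_i(y)>p=B\tau^2$. If $\Phi_i(y)\le p$ and $y$ is not slow, then $\Phi_i(y)\ge\Phi_{i+1}(y)+\tau^2$. If $y$ is slow, then (3.4) gives $\Phi_i(y)\ge\Phi_{i+1}(y)+\tau^2-3d\tau^2$. This completes the induction.

Put $C_d:=6d\ell_d$. Averaging over $y$ and using Step 2 yields

$$\mathbb E\,\Phi_0(\tau Y_0)\ge p\big(1-3d\ell_dM/|D|\big)\ge p/2.$$

On the other hand, $1-\|\mu\|^2\le2(1-\langle\mu,\varphi(y)\rangle)$ whenever $\|\mu\|\le1$. Given $Z_0$, the further evolution of the automaton does not depend on $Y_0$. Hence

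$$\mathbb E\,\Phi_0(\tau Y_0)\le\mathbb E\,\Psi(\mu_0(Z_0),\tau Y_0)\le(2\kappa+1)\,\mathbb E\big[1-e^{-\tau^2|\hat Y-Y_B|^2/2}\big].$$

With $c_d:=p/(8\kappa+4)$, the last expectation is thus at least $2c_d$. It is also at most $\mathbb P(|\hat Y-Y_B|>c_d\sqrt B)+pc_d^2/2$. The assertion follows. $\square$

We now turn the estimation problem into a control problem.

**Theorem 3.2.** *For each $d$ there is $c\in(0,1)$ such that, for all $N\ge3$ and $M\ge1$, there are a model with finite $E$ and $A$ and a point $s^*\in[0,N]^d$ with the following properties.*

a) *Some policy achieves $R_{N-1}=s^*$ almost surely.*

b) *Every policy with $M$ memory states satisfies*

$$\mathbb P\big(|R_{N-1}-s^*|>c\rho_N(M)\big)\ge c.$$

c) *Let $w:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $w(0)=0$, and let $H(F)=-\int w(|s-s^*|)F(dx,ds)$. Then $\omega\le w$ and $V-V_M\ge c^2w(\rho_N(M))$.*

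*Proof.* Put

$$n_0=\lfloor N/3\rfloor,\quad\Lambda=\lceil(C_dM)^{1/d}\rceil,\quad B=\min\{\Lambda,n_0\},\quad b=\lfloor n_0/B\rfloor,\quad\gamma=\frac{n_0}{4\Lambda}.$$

The state consists of the time and a label. Actions belong to $A=\{0,\ldots,3\Lambda\}^d$ and do not affect the state. The horizon is divided into three periods.

- (i) During the first $n_0$ stages the label is $Y_0$, which is uniform on $D=\{1,\ldots,\Lambda\}^d$. The one-stage reward is $\gamma Y_0/n_0$.
- (ii) Then come $B$ blocks of $b$ stages each. In block $i$ the label is $\xi_i$, drawn afresh and uniformly from $\{-1,1\}^d$. The one-stage reward is $\gamma(\mathbf 1+\xi_i)/b$.
- (iii) During the remaining $n'\ge n_0$ stages there is no label, and action $a$ earns $\gamma a/n'$.

All rewards lie in $[0,1]^d$, because $3\Lambda\gamma\le n_0$ and $b\ge n_0/(2B)\ge2\gamma$. If $\bar A$ denotes the average of the actions in period (iii), then

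$$R_{N-1}=\gamma(Y_B+B\mathbf 1+\bar A).$$

Let $s^*=3\Lambda\gamma\mathbf 1$. The vector $(3\Lambda-B)\mathbf 1-Y_B$ belongs to $A$. Choosing it throughout period (iii) proves a).

Now take a policy with $M$ memory states. Consider its memory at the end of period (i) and at the end of each block, together with $\hat Y:=(3\Lambda-B)\mathbf 1-\bar A$. These variables are generated as in Proposition 3.1, and $|D|\ge C_dM$. Since $R_{N-1}-s^*=\gamma(Y_B-\hat Y)$, we obtain

$$\mathbb P\big(|R_{N-1}-s^*|>c_d\gamma\sqrt B\big)\ge c_d.$$

We have $n_0\asymp N$ and $\Lambda\asymp M^{1/d}$, so $\gamma\sqrt B\asymp\rho_N(M)$. This proves b).

In part c), the inequality $\omega\le w$ follows from the subadditivity of $w$ and Jensen's inequality. Part a) gives $V=0$. Part b) and concavity give $V_M\le-c\,w(c\rho_N(M))\le-c^2w(\rho_N(M))$. $\square$

**Remark 3.3.** If $\omega\le w$ and $M\ge 2^d$, Theorem 2.3 gives $V-V_M\le4\sqrt d\,w(\rho_N(M))$. So the two theorems match for every concave modulus of continuity.

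In particular, let $N\ge3$ and $0<\varepsilon\le1$. The least $M$ that guarantees $V-V_M\le\varepsilon N$ in all models with $\omega(t)\le t$ satisfies

$$M\asymp\min\{\varepsilon^{-2},\ \sqrt N/\varepsilon\}^d.$$

For long horizons this is the square of the number of points needed to write down the total reward to the same accuracy.

## 4. Infinite Horizon Problems

Let $\beta\in(0,1)$, $L:=1/(1-\beta)$ and $R_\infty:=\sum_{n\ge0}\beta^nr(X_n,A_n)$. The objective is now $H(\mathcal L(R_\infty))$ for a functional $H:P([0,L]^d)\to\mathbb R$. We define $V$, $V_M$ and $\omega$ as before, omitting the terminal state. With $k:=M^{1/d}/L$ put

$$\rho_\beta(M):=\begin{cases}\sqrt{L/k},&k\le1,\\[2pt]\sqrt{L(1+\ln k)}\,/\,k,&k>1.\end{cases}$$

Apart from the logarithm, this is $\rho_N(M)$ with $L$ in place of $N$.

**Theorem 4.1.**

a) *In every model and for all $M\ge2^d$, we have $V\le V_M+2\omega\big(3\sqrt d\,\rho_\beta(M)\big)$.*

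b) *For each $d$ there is $c'>0$ with the following property. For all $\beta\in[1/2,1)$ and $M\ge1$ there are a model with finite $E$ and $A$ and a finite set $\mathcal T\subset\mathbb R^d$ such that the $1$-Lipschitz objective $H(F)=-\int\operatorname{dist}(s,\mathcal T)F(ds)$ satisfies $V-V_M\ge c'\rho_\beta(M)$.*

*Proof.* Part a): We feed the discounted rewards into the counter on the equidistant grid in $[0,L]$ with $\lfloor M^{1/d}\rfloor$ points. Then $h\le3/k$. The counter is nondecreasing in each coordinate, so it has a limit $Z_\infty$.Inequality (2.1) holds with $\beta^nr$ in place of $r$. By bounded convergence, every policy of the extended MDP satisfies

$$\mathbb E|Z_\infty-R_\infty|^2\le d\sum_{n\ge0}\min\{h\beta^n,h^2/4\}.$$

The sum is at most $hL\le3L/k$. For $k>1$ we split it at $n_*=\lceil L\ln k\rceil$, where $\beta^{n_*}\le1/k$. This gives the bound

$$n_*h^2/4+hL/k\le6L(1+\ln k)/k^2.$$

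In both cases the sum is at most $9\rho_\beta(M)^2$.

For any policy $\sigma$, the construction in Proposition 2.2 b) gives a policy with $M$ memory states under which every $Z_n$, and hence $Z_\infty$, has the same distribution as under $\sigma$. Comparing $Z_\infty$ with $R_\infty$ under each of the two policies proves a).

Part b): Let $n_0=\lceil L\rceil$. Since $\beta\ge1/2$, we have $1/4\le\beta^L\le1/e$ and $\beta^{n_0}\ge1/8$. We distinguish two cases by a constant $k_0\ge4$, which depends only on $d$ and is fixed below.

*Case $k\le k_0$.* Take the model of Theorem 3.2 with $N=3n_0$. Multiply its reward at time $n<N$ by $\beta^{N-n}$, and pay nothing afterwards. Then $R_\infty$ is $\beta^N$ times the former total reward, and $\beta^N\ge8^{-3}$. Moreover, $\rho_N(M)\ge\rho_\beta(M)/\sqrt{1+\ln k_0}$. So the claim holds with $\mathcal T=\{\beta^Ns^*\}$.

*Case $k>k_0$.* To gain the logarithm we let the random walk run for longer. The remaining rewards are then too small to reach a single target from every position. We therefore use many targets and space them so that each gap reveals its own location. Put

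$$\Lambda=\lceil(C_dM)^{1/d}\rceil,\qquad I=\lceil k^{1/3}\rceil,\qquad b=\lceil\Lambda/I\rceil,$$

$$B=\lceil\tfrac L4\log_4k\rceil,\qquad n_1=n_0+B,\qquad\gamma=\frac{L}{22bI}.$$

Then $b\asymp Lk^{2/3}$, $B\asymp L\ln k$, $\gamma\asymp1/k$ and $\beta^{n_1}\ge k^{-1/4}/16$. We can thus choose $k_0$ so large that

$$2IB\le b,\qquad2\gamma\le\beta^{n_1},\qquad16b\gamma\le L\beta^{n_1}.\tag{4.1}$$

Let $t_j=10bj+Bj^2$ for $j=0,\ldots,I$, and let $\mathcal T_0=\{t_0,\ldots,t_I\}^d$. The gaps $t_{j+1}-t_j=10b+B(2j+1)$ lie in $[10b,11b]$, and any two of them differ by at least $2B$. Put

$$D=\Big(\bigcup_{j<I}\{t_j+4b+1,\ldots,t_j+5b\}\Big)^d,$$

so that $|D|=(bI)^d\ge C_dM$.

Actions belong to $A=\{0,\ldots,8b\}^d$ and do not affect the state. Before time $n_1$ the state consists of the time and a label.

- (i) For $n<n_0$ the label is $Y_0$, which is uniform on $D$. The reward is $\gamma Y_0/\sum_{l<n_0}\beta^l$.
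- (ii) At time $n=n_0+i-1$, $1\le i\le B$, the label is a fresh uniform $\xi_i\in\{-1,1\}^d$. The reward is $\beta^{-n}\gamma(\mathbf 1+\xi_i)$.
- (iii) At time $n_1$ the process is absorbed in a state $\zeta\in\{-1,1\}$, chosen by a fair coin. There, action $a$ earns $\gamma(8b\mathbf 1+\zeta a)/(L\beta^{n_1})$.

The rewards in (i) lie in $[0,1]^d$ because $\gamma t_I\le L/2\le\sum_{l<n_0}\beta^l$. For the other rewards this follows from (4.1). With $\bar A:=L^{-1}\sum_{n\ge n_1}\beta^{n-n_1}A_n\in[0,8b]^d$ we have

$$R_\infty=\gamma\big(Y_B+\zeta\bar A+(B+8b)\mathbf 1\big).$$

We choose $\mathcal T=\gamma\big(\mathcal T_0+(B+8b)\mathbf 1\big)$.

Each coordinate of $Y_B$ lies in an interval $[t_j+3b,t_j+6b]$ with $j<I$. A suitable constant action moves it to $t_j$ if $\zeta=-1$ and to $t_{j+1}$ if $\zeta=1$. Hence $V=0$. For either value of $\zeta$, the corresponding coordinate of $Y_B+\zeta\bar A$ stays at distance at least $3b$ from every other point $t_l$, whatever the actions are.

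Fix a policy with $M$ memory states. Let $\theta=c_d\sqrt B$, so that $\theta<B/2$, and put

$$p_\pm=\mathbb P\big(\operatorname{dist}(Y_B+\zeta\bar A,\mathcal T_0)>\theta\,\big|\,\zeta=\pm1\big).$$

We construct an estimate $\hat Y$ from the memory at time $n_1$. Simulate period (iii) once for each sign, which gives $\bar A^+$ and $\bar A^-$. In each coordinate, choose the index $j'$ whose gap $t_{j'+1}-t_{j'}$ is closest to that coordinate of $\bar A^++\bar A^-$. The corresponding coordinate of $\hat Y$ is $t_{j'}$ plus that of $\bar A^-$.

With probability at least $1-p_+-p_-$, both $Y_B+\bar A^+$ and $Y_B-\bar A^-$ lie within $\theta$ of $\mathcal T_0$. On this event, each coordinate of $\bar A^++\bar A^-$ is within $2\theta<B$ of the true gap. So $j'=j$ in every coordinate, and $|\hat Y-Y_B|\le\theta$.

Proposition 3.1 now gives $p_++p_-\ge c_d$. Consequently,

$$\mathbb E\operatorname{dist}(R_\infty,\mathcal T)\ge\tfrac12c_d^2\gamma\sqrt B\asymp\sqrt{L\ln k}\,/\,k\asymp\rho_\beta(M).\qquad\square$$

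For scalar rewards and fixed $\beta\ge1/2$, the worst-case loss therefore has the exact order $\sqrt{\ln M}/M$ as $M\to\infty$.

## 5. Special Cases and Applications

Throughout this section $d=1$, the horizon is finite, and $E$ and $A$ are finite.

### 5.1. Expected utility

Let $H(F)=\int u\,dF$, where $u$ is $1$-Lipschitz in the reward. The maximization in (2.2) can be carried out separately for each pair $(x,z)$. By induction, $J_n(F)=\int U_n\,dF$, where $U_N=u$ and

$$U_n(x,z)=\max_a\sum_{x',z'}q(x'|x,a)\,Q(z'|z+r(x,a))\,U_{n+1}(x',z').$$

At most two values of $z'$ contribute to the sum. A policy that loses at most $\varepsilon N$ is thus found with

$$O\big(N|E|^2|A|\min\{\varepsilon^{-2},\sqrt N/\varepsilon\}\big)$$

arithmetic operations and evaluations of $u$.

Here the rounding need not be random. Draw the random numbers of the counter in advance, one for each stage. The expected utility is an average over these numbers, so some realization is at least as good. It defines a fully deterministic policy with the same memory.

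### 5.2. Threshold probabilities

The criterion $\mathbb P(R_{N-1}\ge t)$ is discontinuous in the reward, but the method applies if the threshold may be relaxed slightly. For $\lambda>0$, solve the recursion above with $u(x,z)=1_{\{z\ge t-\lambda\}}$. Proposition 2.2 b) and two applications of Chebyshev's inequality show that the resulting policy satisfies

$$\mathbb P(R_{N-1}\ge t-2\lambda)\ge\sup_{\sigma\in\Pi_N}\mathbb P^\sigma(R_{N-1}\ge t)-2\Delta^2/\lambda^2.$$

### 5.3. Approximate counting

Consider a randomized, time-dependent automaton with $M$ states that reads $N$ bits. On every input it must estimate the number of ones to within $\varepsilon N$, where $0<\varepsilon\le1$, with failure probability below the constant $c_1$ of Proposition 3.1.

Let $\Lambda=\lceil C_1M\rceil$, suppose that $3\Lambda\le N$, and put $\gamma=\lfloor N/(3\Lambda)\rfloor$. Feed the automaton $\gamma Y_0$ ones, padded with zeros to length $\gamma\Lambda$, where $Y_0$ is uniform on $\{1,\ldots,\Lambda\}$. Continue with $\Lambda$ blocks, each consisting of $2\gamma$ copies of a fresh fair bit, and fill up with zeros.

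By Proposition 3.1, the error exceeds $c_1\gamma\sqrt\Lambda\ge c_1N/(6\sqrt\Lambda)$ with probability at least $c_1$. Hence $M$ is at least a constant multiple of $\min\{\varepsilon^{-2},N\}$. By Proposition 2.2 a) and Chebyshev's inequality, the counter of Sec. 2 attains this order. The optimal number of bits is therefore $\log_2\min\{\varepsilon^{-2},N\}+O(1)$.

## 6. Conclusion

We replaced the accumulated reward in the distributional Bellman equation by a finite counter, whose size for a given relative accuracy is bounded independently of the horizon and the model. No other use of the same memory gives a better worst-case order, for finite horizons or for discount factors $\beta\ge1/2$. The constants depend on the dimension of the reward and have not been optimized, and particular models may need much less memory. For nonlinear $H$ the recursion still runs over a space of distributions, so its efficient numerical solution remains a separate problem.

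## References

Bastani, O., Ma, Y. J., Shen, E., and Xu, W. (2022). Regret bounds for risk-sensitive reinforcement learning. *Advances in Neural Information Processing Systems*, 35.

Bäuerle, N., Göll, T., and Jaśkiewicz, A. (2025). Yet another distributional Bellman equation. arXiv:2505.21098.

Bäuerle, N. and Ott, J. (2011). Markov decision processes with Average-Value-at-Risk criteria. *Mathematical Methods of Operations Research*, 74:361–379.

Bäuerle, N. and Rieder, U. (2011). *Markov Decision Processes with Applications to Finance*. Springer.

Bäuerle, N. and Rieder, U. (2014). More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39:105–120.

Bäuerle, N. and Vasileiadis, A. (2026). Markov decision processes of the third kind: Learning distributions by policy gradient descent. arXiv:2602.06567.

Bellemare, M. G., Dabney, W., and Munos, R. (2017). A distributional perspective on reinforcement learning. *International Conference on Machine Learning*.

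Braverman, M., Garg, S., and Woodruff, D. P. (2020). The coin problem with applications to data streams. *IEEE Symposium on Foundations of Computer Science*.

Derman, C. and Strauch, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278.

Krylov, N. V. (1976). Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal*, 17:226–236.

Kushner, H. J. and Dupuis, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edition. Springer.

Lazzati, F. and Metelli, A. M. (2025). Imitation learning as return distribution matching. arXiv preprint.

Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32:733–742.

Marthe, A., Garivier, A., and Vernade, C. (2023). Beyond average return in Markov decision processes. arXiv:2310.20266.

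Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM*, 21:840–842.

Nelson, J. and Yu, H. (2022). Optimal bounds for approximate counting. *ACM Symposium on Principles of Database Systems*.

Pires, B. Á., Rowland, M., Borsa, D., Guo, Z. D., Khetarpal, K., Barreto, A., Abel, D., Munos, R., and Dabney, W. (2025). Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.

Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. (2018). An analysis of categorical distributional reinforcement learning. arXiv:1802.08163.

Savin, O. (2007). Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations*, 32:557–578.

Smola, A., Gretton, A., Song, L., and Schölkopf, B. (2007). A Hilbert space embedding for distributions. *Algorithmic Learning Theory*.

Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *International Conference on Machine Learning*.
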